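# The Communication Load of Cascaded Coded Distributed Computing With Almost Linearly Many Output Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC), each input file is mapped by $r$ of the $K$ nodes and each of the $Q$ output functions is computed by $s$ nodes. Fix $r,s$, put $\alpha=(r-1)/s$, and let $K\to\infty$. When all nodes compute equally many functions, the best communication load is $1/(1+\alpha)$. Li *et al.* reach it with $\binom Ks$ functions. Zhang *et al.* reach it with only $K/s$ functions, provided that $\alpha$ is an integer.

In this paper we study what few functions can achieve for every $\alpha$. Let $f$ be the piecewise linear function that equals $1/(1+\alpha)$ at the integers. For every balanced assignment of $Q=K^{1+o(1)}$ functions we prove that: 1) the load $f(\alpha)+o(1)$ is achievable over $\mathbb F_2$; 2) this load is optimal over all data placements and all shuffles, linear or not, in which each bit is encoded by a single node; 3) unrestricted shuffles can lower it by at most $\frac{2}{s(\tau+1)(\tau+2)(\tau+3)}$, where $\tau=\lfloor\alpha\rfloor$. For $r\le s$ these results hold whenever $Q=o(K^2)$, and they can fail for $Q=\Theta(K^2)$. Finally, for the symmetric placement of Li *et al.* and every balanced assignment with $Q=o(K^2)$, the optimal load of unrestricted shuffles tends to $\frac sr\big(1-(1-\frac1s)^r\big)$.

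## I. Introduction

A MapReduce job spends much of its time exchanging intermediate values (IVs) among the computing nodes. Li *et al.* [1] showed that this traffic can be reduced by mapping every input file at $r$ nodes and multicasting coded messages. In the *cascaded* setting, every output function is computed at $s>1$ nodes, so that its value can serve as a replicated input of the next round. For large $K$, the load of the scheme in [1] tends to
$$\frac{s}{r+s-1}=\frac1{1+\alpha},\qquad \alpha:=\frac{r-1}{s}.$$
By the converse in [7], no balanced assignment of the functions has a smaller limit.

### A. Research Motivation

The scheme in [1] needs $\binom Ks$ output functions. The number of functions is set by the job, and is often comparable to the number of nodes. This has motivated many schemes of lower complexity.

- The scheme in [4] uses at most $K$ functions, but its load is about $1/\alpha$.
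- The scheme in [3] needs $r=s$ and uses $(K/r)^r$ functions.
- The schemes in [5], [6] rely on combinatorial designs in which $r$ and $s$ grow with $K$.
- Zhang, Wu, Cheng and Wu [2] achieve the load $\frac{s(K-r+1)}{K(r+s-1)}$ with $Q=K/s$, provided that $s\mid K$ and $\alpha$ is an integer. They leave the case $s\nmid K$ open.

Thus few functions cost nothing asymptotically when $\alpha$ is an integer. For the other values of $\alpha$, the converses in [1]–[3] concern particular assignments, and the general bound in [7] tends to $1/(1+\alpha)$ whatever $Q$ is. *What is the smallest communication load when the number of output functions is close to the number of nodes?*

### B. Contributions and Paper Organization

In the following summary, $r$ and $s$ are fixed, $K\to\infty$, the assignment is balanced, and each file is mapped by exactly $r$ nodes.

- For every assignment we construct a data placement and a binary shuffle with load $f(\alpha)+O(1/K)$. Here $f$ consists of the chords of $1/(1+\alpha)$ between consecutive integers. Neither $s\mid K$ nor $s\mid r-1$ is required.

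- We prove a converse for all assignments with $Q=K^{1+o(1)}$, all placements and any number of files. It matches $f(\alpha)$ for *single-sender* shuffles, in which each bit is encoded by one node, as in [1] and [2]. For unrestricted shuffles it is within $\frac2{s(\tau+1)(\tau+2)(\tau+3)}$ of $f(\alpha)$, where $\tau=\lfloor\alpha\rfloor$. We do not close this last gap.

- For $r\le s$ we extend the converse to $Q=o(K^2)$. An example shows that this range cannot be enlarged to $Q=O(K^2)$ in general.

- For the symmetric placement of [1] and every assignment with $Q=o(K^2)$, we find the exact limit of the optimal load of unrestricted shuffles.

The closest converse technique comes from coded caching with repeated demands [8], [9]. There one selects one *leader* among the nodes that want the same file and applies the acyclic index coding bound [12]. This idea suits the disjoint groups of [2]. A general assignment, however, has no set of nodes that contains exactly one reducer of every function. We replace the leaders by a potential function, built from the information that each node has after the shuffle.

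Section II describes the model. Section III states and discusses the results. Section IV gives an example, Section V presents the scheme, and Section VI concludes. The Appendices contain the remaining proofs.

### Notations

We write $[a]=\{1,\dots,a\}$, and $\binom{\mathcal V}{t}$ for the family of $t$-subsets of $\mathcal V$. Entropies are in bits. For a set function $h$ we put $h(\mathcal X\mid\mathcal Y)=h(\mathcal X\cup\mathcal Y)-h(\mathcal Y)$. A *polymatroid* is a nondecreasing submodular set function with $h(\emptyset)=0$.

## II. System Model

Let $r,s\ge2$. There are $K$ nodes, $N$ input files and $Q$ output functions. As in the converses of [1], [7], the IVs $v_{q,n}$, where $q\in[Q]$ and $n\in[N]$, are independent and uniform on $\mathbb F_2^T$.

Function $q$ is assigned to a set $\mathcal A_q$ of $s$ nodes. All assignments in this paper are *balanced*: each node belongs to $\Delta=sQ/K$ of these sets. Consecutive cyclic intervals give such an assignment with $Q=K/\gcd(K,s)$ for every $K\ge s$.

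*Map Phase.* File $n$ is stored by a set $\mathcal D_n$ of $r$ nodes, which compute $v_{1,n},\dots,v_{Q,n}$. The placement is *balanced* if each node stores $rN/K$ files. It is *symmetric* if every $r$-subset of $[K]$ occurs equally often as $\mathcal D_n$.

*Shuffle Phase.* Node $k$ multicasts a message $X_k$ of $l_k$ bits, which is an arbitrary function of its IVs. Let $X=(X_1,\dots,X_K)$. The shuffle is *single-sender* if every bit of every $v_{q,n}$ can be given an *owner* in $\mathcal D_n$ so that $X_k$ depends only on the bits owned by $k$.

*Reduce Phase.* Each node in $\mathcal A_q$ recovers $v_{q,1},\dots,v_{q,N}$ from $X$ and its own IVs.

The *communication load* is $L=\sum_kl_k/(NQT)$. For a given assignment, let $L^\star$ be the infimum of $L$ over $N$, $T$, balanced placements and shuffles. Let $L^\star_{\rm ss}$ be the same infimum over single-sender shuffles.

Two nodes are *adjacent* if they compute a common function, and $\operatorname{dist}$ denotes the distance in this graph. Let $d$ be the largest number of nodes within distance one of a node, including itself. Then
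$$s\le d\le s^2Q/K.\tag{1}$$

We use two known results.

**Lemma 1** ([7, Theorem 1], [1]). *Every scheme satisfies*
$$L\ge\frac1{NQ}\sum_{q,n}\frac{|\mathcal A_q\setminus\mathcal D_n|}{|\mathcal A_q\cup\mathcal D_n|-1}\ge\frac{1-r/K}{1+\alpha}.$$
*There is a scheme with $N=\binom Kr$, $Q=\binom Ks$ and $L\le1/(1+\alpha)$.*

**Lemma 2** ([10, Theorem 2.6]). *For $0\le j<s$ there is a binary $(s-j)\times s$ matrix $\mathbf P$ such that every $\mathbf y\in\mathbb F_2^s$ is determined by $\mathbf{Py}$ and any $j$ cyclically consecutive entries of $\mathbf y$.*

For $j\ge1$, $\mathbf P$ is a parity-check matrix of the code in [10]. For $j=0$ it is the identity.

## III. Main Results

Write $r-1=\tau s+j$ with $0\le j<s$, so that $\tau=\lfloor\alpha\rfloor$. For an integer $i\ge0$ and $i\le x\le i+1$, define
$$f(x)=\frac1{i+1}-\frac{x-i}{(i+1)(i+2)}.\tag{2}$$
Also put
$$\sigma=\frac{2}{s(\tau+1)(\tau+2)(\tau+3)}.$$

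The first theorem is proved in Section V.

**Theorem 1 (Achievable Scheme).** *Let $K\ge r^2$. For every balanced assignment there are a balanced placement of $N=sK(Q-\tau)\binom Q\tau$ files and a single-sender shuffle, using only XORs of whole IVs, such that*
$$L\le f(\alpha)+\frac{r^2+s}{K}.$$

Our main result is the following converse, proved in Appendix A.

**Theorem 2 (Converse Bound).** *Consider any balanced assignment and any placement, balanced or not, with $r$ nodes per file. For an integer $m\ge1$ let*
$$\varepsilon_m=\frac{r^2}m+\frac{rs\,d^{2^m}}K.$$
*Then*
$$L\ge(1-\varepsilon_m)f(\alpha)\quad\text{for every single-sender shuffle,}\tag{3}$$
$$L\ge(1-\varepsilon_m)\big(f(\alpha)-\sigma\big)\quad\text{for every shuffle.}\tag{4}$$

For $r\le s$ we have $f(\alpha)=1-\frac{r-1}{2s}$, and the error term can be made much smaller. The proof is in Appendix B.

**Theorem 3 (Converse Bound for $r\le s$).** *In the setting of Theorem 2, let $r\le s$. Then*
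$$L\ge\Big(1-\frac{rsd}K\Big)\Big(1-\frac{r-1}{2s}\Big)\quad\text{for every single-sender shuffle,}$$
$$L\ge\Big(1-\frac{rsd}K\Big)\Big(1-\frac{r-1}{2s-1}\Big)\quad\text{for every shuffle.}$$

**Corollary 1.** *Fix $r,s$ and consider any sequence of balanced assignments with $K\to\infty$. Assume that $Q=K^{1+o(1)}$, or that $r\le s$ and $Q=o(K^2)$. Then*
$$L^\star_{\rm ss}\to f(\alpha),\qquad f(\alpha)-\sigma-o(1)\le L^\star\le f(\alpha)+o(1).$$

*Proof.* Theorem 1 gives the upper bounds. In the first case, (1) gives $d=K^{o(1)}$. Let $K\to\infty$ and then $m\to\infty$ in Theorem 2. In the second case $d=o(K)$. Apply Theorem 3, noting that $\frac{r-1}{2s-1}-\frac{r-1}{2s}<\frac1{4s}<\sigma$. ∎

The placement in Theorem 1 is designed for the given assignment. The last theorem, proved in Appendix C, gives the load when the placement of [1] is kept instead.

**Theorem 4 (Symmetric Placement).** *For the symmetric placement and any balanced assignment, the infimum $L^\star_{\rm sym}$ of the load over $T$ and all shuffles satisfies*
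$$\left|L^\star_{\rm sym}-\frac sr\Big(1-\big(1-\tfrac1s\big)^r\Big)\right|\le\frac{r^3sd}K.$$
*For fixed $r,s$, the right-hand side tends to zero whenever $Q=o(K^2)$.*

### A. Performance Analysis

Let $\delta=j/s$ be the fractional part of $\alpha$. Under the assumptions of Corollary 1, the ratio of $L^\star$ to the limit $1/(1+\alpha)$ of [1] satisfies
$$1+\frac{\delta(1-\delta)-2/s}{(\tau+1)(\tau+2)}-o(1)\le(1+\alpha)L^\star\le1+\frac{\delta(1-\delta)}{(\tau+1)(\tau+2)}+o(1).\tag{5}$$
For single-sender shuffles the upper bound is an equality. We draw three conclusions.

- The limiting loads of [2] are exactly the corner points of the single-sender tradeoff. Between them, few functions cost a factor of up to $9/8$.
- For fixed $\delta\in(0,1)$, (5) determines the excess load of unrestricted shuffles up to a relative error $O(1/s)$, uniformly in $\tau$.
- The single-sender limit does not depend on the assignment. Disjoint groups, cyclic intervals and random regular assignments of small degree all give the same value.

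For $Q=K/s$, the expression in Theorem 4 is the normalized limit of the device-to-device caching load of Yapar *et al.* [9]. Their converse assumes that each bit is decoded from the transmission of one node. Theorem 4 makes no such assumption, and allows the sets $\mathcal A_q$ to overlap.

**Remark 1.** The condition $Q=o(K^2)$ cannot be weakened to $Q=O(K^2)$. Let $s$ be even, $r=s/2+1$ and $(s/2)\mid K$. Divide the nodes into groups of size $s/2$. Assign one function to every pair of groups. Place one file at every group together with each node $u$ outside it.

For three groups not containing $u$, consider the three IVs whose function belongs to two of the groups and whose file belongs to the third group and $u$. Each group knows one of these IVs and needs the other two, so $u$ can deliver them with two XORs. The remaining IVs form an $O(1/K)$ fraction and are sent uncoded.

This single-sender scheme has $Q=\Theta(K^2)$ and $L=2/3+O(1/K)$. With $Q=o(K^2)$, Theorem 3 forces $L\ge3/4-o(1)$ for single-sender shuffles. If $s\ge4$, it forces $L\ge5/7-o(1)$ for all shuffles.

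### B. Numerical Evaluations

Table I lists the limits as $K\to\infty$ for $s=20$. The converse row is the best bound from Lemma 1 and Theorems 2 and 3.

**Table I.** Limiting communication loads for $s=20$.

| | $r=11$ | $r=21$ | $r=31$ | $r=41$ | $r=51$ |
|---|---|---|---|---|---|
| Scheme in [1], $Q=\binom K{20}$ | 0.6667 | 0.5000 | 0.4000 | 0.3333 | 0.2857 |
| Scheme in [2], $Q=K/20$ | – | 0.5000 | – | 0.3333 | – |
| Converse for all shuffles, $Q=K^{1+o(1)}$ | 0.7436 | 0.5000 | 0.4125 | 0.3333 | 0.2900 |
| Theorem 1 | 0.7500 | 0.5000 | 0.4167 | 0.3333 | 0.2917 |
| Symmetric placement, $Q=o(K^2)$ | 0.7840 | 0.6280 | 0.5136 | 0.4283 | 0.3635 |

## IV. An Illustrative Example

Let $s=2$ and $r=4$, so that $\alpha=3/2$. We describe one coding block. It involves three functions, with $\mathcal A_1=\{1,2\}$, $\mathcal A_2=\{3,4\}$ and $\mathcal A_3=\{5,6\}$, and the sender $7$.

*1) Data Placement.* Each file of the block is stored by node $7$, by both nodes of one pair, and by one node of another pair. We name a file by its three holders other than node $7$.

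*2) Shuffle Strategy.* Node $7$ forms six sums:
$$Y_k=\begin{cases}v_{2,\{k,5,6\}}\oplus v_{3,\{k,3,4\}},&k\in\{1,2\},\\ v_{1,\{k,5,6\}}\oplus v_{3,\{k,1,2\}},&k\in\{3,4\},\\ v_{1,\{k,3,4\}}\oplus v_{2,\{k,1,2\}},&k\in\{5,6\}.\end{cases}$$
Node $k$ can compute $Y_k$ by itself. Hence the five messages
$$Y_1\oplus Y_2,\quad Y_3\oplus Y_1,\quad Y_4\oplus Y_2,\quad Y_5\oplus Y_1,\quad Y_6\oplus Y_2$$
reveal all six sums to each of the nodes $1,\dots,6$.

*3) Decoding.* Nodes $1$ and $2$ cancel the second terms of $Y_3,\dots,Y_6$ and obtain the four IVs of function $1$. The other pairs decode in the same way.

Twelve IVs are delivered by five messages, which agrees with $f(3/2)=5/12$. The scheme in [1] approaches $2/5$. By Corollary 1, no single-sender scheme with $K^{1+o(1)}$ functions has a limit below $5/12$.

## V. Proof of Theorem 1

For $j=0$, the sums below are those of the second shuffle round of [2]. For $j>0$ we add a second layer of coding on top of them.

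### A. Data Placement

Label the nodes of $\mathcal A_q$ as $a_{q,i}$, $i\in\mathbb Z_s$, and let $\mathcal W_{q,i}=\{a_{q,i+1},\dots,a_{q,i+j}\}$. Index the files by
$$(u,\mathcal T,q,i),\qquad u\in[K],\quad\mathcal T\in\binom{[Q]}\tau,\quad q\in[Q]\setminus\mathcal T,\quad i\in\mathbb Z_s.$$
There are $N=sK(Q-\tau)\binom Q\tau$ files, and $Q\ge K/s>\tau$.

The *list* of this file consists of $u$, the nodes of $\mathcal A_p$ for every $p\in\mathcal T$, and the nodes of $\mathcal W_{q,i}$. It has $1+\tau s+j=r$ entries. Since the assignment is balanced, each node occurs $rN/K$ times in all the lists together.

A list may repeat a node. In a uniformly random file, $u$ is uniform and independent of the other entries. Two distinct random functions share on average $s(\Delta-1)/(Q-1)\le s^2/K$ nodes, and each node of $\mathcal A_q$ lies in a $j/s$ fraction of the sets $\mathcal W_{q,i}$. So all the lists together contain at most $N\binom r2/K$ pairs of equal entries.

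Suppose that the list of file $n$ repeats node $k$. At most $(r-1)rN/K<N$ lists meet this list, so some list is disjoint from it. Exchange one copy of $k$ with any entry of that list. This preserves the number of occurrences of every node. It also strictly decreases the sum, over all lists, of $r$ minus the number of distinct entries.

After at most $N\binom r2/K$ exchanges, every list is a set of $r$ nodes, which we take as $\mathcal D_n$. The placement is balanced, and at most $r^2N/K$ files have been changed.

### B. Shuffle Phase and Reduce Phase

Every IV of a changed file is multicast uncoded by one of its holders. It is replaced by zero in all the sums below. The IVs $v_{p,n}$ of an unchanged file $n=(u,\mathcal T,q,i)$ are owned by $u$ and have three types.

- *Type I:* $p\in\mathcal T$. All nodes in $\mathcal A_p$ know the IV.
- *Type II:* $p=q$. Node $u$ multicasts the IV uncoded.
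- *Type III:* $p\notin\mathcal T\cup\{q\}$. The IV is delivered in the block $(u,\mathcal T\cup\{p,q\})$.

Fix a block $(u,\mathcal I)$ with $\mathcal I\in\binom{[Q]}{\tau+2}$. For $q\in\mathcal I$ and $i\in\mathbb Z_s$, let
$$Y_{q,i}=\bigoplus_{p\in\mathcal I\setminus\{q\}}v_{p,(u,\,\mathcal I\setminus\{p,q\},\,q,\,i)},\qquad\mathbf y_q=(Y_{q,i})_{i\in\mathbb Z_s}.\tag{6}$$
Choose $q_0\in\mathcal I$. Node $u$ multicasts
$$\mathbf P\mathbf y_{q_0}\qquad\text{and}\qquad\mathbf y_q\oplus\mathbf y_{q_0}\quad(q\in\mathcal I\setminus\{q_0\}),\tag{7}$$
where the matrix $\mathbf P$ of Lemma 2 acts on each of the $T$ bit positions.

Consider a node $k\in\mathcal A_p$ with $p\in\mathcal I$. It belongs to $\mathcal W_{p,i}$ for $j$ cyclically consecutive values of $i$, and it can compute $Y_{p,i}$ for these values. By (7) it learns the same entries of $\mathbf y_{q_0}$. Lemma 2 then gives it $\mathbf y_{q_0}$, and hence every $\mathbf y_q$.

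For $q\ne p$, node $k$ knows all terms of (6) except that of function $p$, because the files of the other terms are stored by $\mathcal A_p$. So it recovers all IVs of function $p$ in the block.

### C. Communication Load

A block has $(\tau+1)(\tau+2)s$ terms in (6), and uses $(\tau+2)s-j$ messages of $T$ bits. No IV index occurs in two blocks. Adding the Type II IVs and the changed files gives
$$L\le\frac{(\tau+2)s-j}{(\tau+1)(\tau+2)s}+\frac1Q+\frac{r^2}K\le f(\alpha)+\frac{r^2+s}K.$$
Every IV is encoded by at most one node, so the shuffle is single-sender. ∎

## VI. Conclusion

We studied cascaded CDC for fixed $r,s$, with $r$ nodes per file and a balanced assignment of $K^{1+o(1)}$ output functions. The optimal single-sender load tends to the piecewise linear interpolation of the limiting loads of [2], and unrestricted shuffles gain at most $\sigma$. For the symmetric placement and $Q=o(K^2)$ we found the exact limit over all shuffles. It remains open whether $\sigma$ can be removed, and whether Corollary 1 holds for all $Q=o(K^2)$ when $r>s$ and $\alpha$ is not an integer.

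## Appendix A. Proof of Theorem 2

We bound the entropy that remains in the IVs once $X$ is known. For this we reveal the IVs in small steps, and pay for every step by the decrease of a potential.

### A. Removing a Few IVs

Suppose that the relation $\operatorname{dist}\le2^i$ is not transitive on $\mathcal D_n$. Then two nodes of $\mathcal D_n$ have a distance in $(2^i,2^{i+1}]$. For each file this happens for at most $\binom r2$ values of $i$. Hence there is an $R\in\{1,2,4,\dots,2^{m-1}\}$ such that $\operatorname{dist}\le R$ is an equivalence relation on $\mathcal D_n$ for all but an $r^2/m$ fraction of the files.

Call $v_{q,n}$ *good* if this relation is an equivalence on $\mathcal D_n$ and $\operatorname{dist}(\mathcal A_q,\mathcal D_n)>R$. At most $rd^R$ nodes lie within distance $R$ of $\mathcal D_n$, and each of them computes an $s/K$ fraction of the functions.

Let $\Omega$ be the set of bits of the good IVs, and let $\mathcal B$ be the set of all other bits. Define
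$$\mu=\frac{|\Omega|}{NQT},\qquad\ell=\frac{H(X\mid\mathcal B)}{NQT},\qquad h(\mathcal X)=\frac{H(\mathcal X\mid X,\mathcal B)}{NQT}\quad(\mathcal X\subseteq\Omega).$$
Then $h$ is a polymatroid, and
$$\mu\ge1-\varepsilon_m,\qquad\ell\le L,\qquad h(\Omega)=\mu-\ell.\tag{8}$$

For a bit $e\in\Omega$ of $v_{q,n}$, put $\mathcal A_e=\mathcal A_q$ and define a set $\mathcal S_e$ of $t$ nodes as follows.

- To prove (3), let $\mathcal S_e$ be $\mathcal D_n$ without the owner of $e$, so that $t=r-1$.
- To prove (4), let $\mathcal S_e=\mathcal D_n$, so that $t=r$.

The equivalence classes of $\mathcal S_e$ are its *clusters*. For each node $k$ define the disjoint sets
$$\mathcal U_k=\{e\in\Omega:k\in\mathcal A_e\},\qquad\mathcal C_k=\{e\in\Omega:k\in\mathcal S_e\},$$
and let $\mathcal E_k=\mathcal U_k\cup\mathcal C_k$. In both cases
$$h(\mathcal U_k\mid\mathcal C_k)=0.\tag{9}$$
For $t=r$ this is the decoding condition. For $t=r-1$, let $\mathcal O$ be the set of bits owned by $k$, and let $X_{-k}$ be the messages of the other nodes. Then $\mathcal U_k$ is determined by $(X_{-k},\mathcal C_k,\mathcal B\setminus\mathcal O)$ and $\mathcal O$. Moreover, $\mathcal O$ is independent of $(\mathcal U_k,X_{-k},\mathcal C_k,\mathcal B\setminus\mathcal O)$. So $\mathcal O$ can be dropped from the conditioning, which gives (9).

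### B. Choosing the Weights

Put
$$\kappa=\frac s{f(t/s)}>s,\qquad\rho(x)=\min\{|x-s|,\,s\}.$$
For each integer $c\ge1$, the intermediate value theorem gives a number $\pi_c\in(0,1]$ with
$$\pi_c=\frac\kappa{\kappa+\rho(\eta_c)},\qquad\text{where }\eta_c:=c\,\pi_c.\tag{10}$$
The next lemma is the source of the piecewise linear function $f$.

**Lemma 3.** *If $c_1+\dots+c_p=t$, then $\eta_{c_1}+\dots+\eta_{c_p}\le\kappa-s$.*

*Proof.* Let $\psi$ be the $s$-periodic function with $\psi(x)=x(s-x)$ on $[0,s]$. It is subadditive. Indeed, for $x,y\in[0,s]$ the difference $\psi(x)+\psi(y)-\psi(x+y)$ is $2xy$ if $x+y\le s$, and $2(s-x)(s-y)$ otherwise. Since $\psi$ is $s$-Lipschitz and $\kappa>s$, the function $\Gamma(x)=x+\psi(x)/\kappa$ is subadditive and strictly increasing.

We have $x\rho(x)=\psi(x)$ for $0\le x\le s$. For $x>s$ we have $x\rho(x)\ge s\,(x\bmod s)\ge\psi(x)$. Thus (10) gives
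$$c=\eta_c+\eta_c\,\rho(\eta_c)/\kappa\ge\Gamma(\eta_c).$$
By subadditivity, $\Gamma(\sum_i\eta_{c_i})\le t$. It remains to check that $\Gamma(\kappa-s)=t$.

Write $t=as+b$ with $0\le b<s$. By (2), $\kappa=(a+1)s+x$ for some $0\le x<s$. Comparing $s/\kappa=(1-x/\kappa)/(a+1)$ with (2) gives
$$b=\frac{(a+2)sx}\kappa=x+\frac{x(s-x)}\kappa.$$
Hence $\Gamma(\kappa-s)=\Gamma(as+x)=as+b=t$. ∎

For $e\in\mathcal U_k$ put $\eta^k(e)=s$. For $e\in\mathcal C_k$ put $\eta^k(e)=\eta_c$, where $c$ is the size of the cluster of $k$ in $\mathcal S_e$. Let $\xi\ge0$ be a random variable with $\Pr(\xi\ge x)=\kappa/(\kappa+x)$, and define
$$\mathcal M_k=\{e\in\mathcal E_k:\rho(\eta^k(e))\le\xi\}.$$
This random set always contains $\mathcal U_k$. It contains a bit of $\mathcal C_k$ with probability $\pi_c$.

We now form a finite weighted family of subsets of $\Omega$, called *moves*.

- The moves of node $k$ are the possible values of $\mathcal M_k$, weighted by their probabilities.
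- For each $e\in\Omega$, the set $\{e\}$ is a move of weight $\gamma_e=\kappa-s-\sum_i\eta_{c_i}$, where the $c_i$ are the cluster sizes of $\mathcal S_e$. By Lemma 3, $\gamma_e\ge0$.

The family has two properties.

**(P1)** The moves that contain a given bit have total weight $s+\sum_i\eta_{c_i}+\gamma_e=\kappa$.

**(P2)** Let $e\in\mathcal E_k$. Among the moves of the nodes within distance $R$ of $k$, those that contain $e$ have total weight $\eta^k(e)$.

To see (P2), consider the nodes of $\mathcal A_e\cup\mathcal S_e$ within distance $R$ of $k$. Since $e$ belongs to a good IV, they form $\mathcal A_e$ if $e\in\mathcal U_k$, and they form the cluster of $k$ if $e\in\mathcal C_k$.

Let $w_{\mathcal M}$ be the weight of a move $\mathcal M$. For a real function $F$ on the subsets of $\Omega$, define
$$\nabla F(\mathcal Z)=\sum_{\mathcal M}w_{\mathcal M}\big(F(\mathcal Z)-F(\mathcal Z\cup\mathcal M)\big).$$

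### C. The Potential of a Node

We use a standard inequality for submodular functions [11]. Let $g$ be a polymatroid, and suppose that a weighted family of sets covers each element $e$ with total weight $x(e)$. Then
$$\sum_{\mathcal M}w_{\mathcal M}\,g(\mathcal M)\ge\int_0^\infty g(\{e:x(e)>y\})\,dy.\tag{11}$$
Indeed, order the elements by decreasing $x(e)$. Submodularity gives $g(\mathcal M)\ge\sum_{e\in\mathcal M}g(e\mid\text{all earlier elements})$, and the weighted sum of these inequalities is (11).

Define the potential of node $k$ by
$$\Psi_k(\mathcal Z)=\frac1\kappa\,\mathbb E\,h\big(\mathcal E_k\mid(\mathcal E_k\setminus\mathcal M_k)\cup\mathcal Z\big).$$

**Lemma 4.** *For every $\mathcal Z\subseteq\Omega$ we have $\nabla\Psi_k(\mathcal Z)\ge\mathbb E\,h(\mathcal M_k\mid\mathcal Z)$.*

*Proof.* Write $\mathcal E=\mathcal E_k$ and $\eta=\eta^k$. Let $g$ be any polymatroid on $\mathcal E$, and put
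$$\lambda(\mathcal X)=g(\mathcal X)+g(\mathcal E\setminus\mathcal X)-g(\mathcal E).$$
The function $\lambda$ is nonnegative and submodular, hence subadditive. It is also invariant under complements.

Apply (11) separately to the moves in (P2) and to all other moves. By (P1), these two families cover $e$ with weights $\eta(e)$ and $\kappa-\eta(e)$. Therefore
$$\begin{aligned}\sum_{\mathcal M}w_{\mathcal M}\,g(\mathcal M\cap\mathcal E)&\ge\int_0^\kappa\big[g(\{\eta>y\})+g(\{\eta<y\})\big]dy\\&=\kappa g(\mathcal E)+\int_0^\infty\big[\lambda(\{\eta>s+y\})+\lambda(\{\eta<s-y\})\big]dy\\&\ge\kappa g(\mathcal E)+\int_0^s\lambda(\{\rho(\eta)>y\})\,dy.\end{aligned}\tag{12}$$

Let $0=\rho_0<\rho_1<\dots<\rho_p$ be the values of $\rho(\eta(e))$ on $\mathcal E$, together with $0$. Let $\mathcal F_a$ be the set of bits with value $\rho_a$. Put
$$\mathcal P_i=\mathcal F_0\cup\dots\cup\mathcal F_i,\qquad\overline{\mathcal P}_i=\mathcal E\setminus\mathcal P_i,\qquad\mathcal P_{-1}=\emptyset.$$
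Then $\mathcal M_k=\mathcal P_J$ for a random index $J$ with $\Pr(J\ge a)=\kappa/(\kappa+\rho_a)$.

For $0\le a\le b\le p$, submodularity gives
$$\omega_{ab}:=h(\mathcal F_a\mid\mathcal P_{a-1}\cup\overline{\mathcal P}_b\cup\mathcal Z)-h(\mathcal F_a\mid\mathcal P_{a-1}\cup\overline{\mathcal P}_{b-1}\cup\mathcal Z)\ge0.$$
The second term vanishes for $b=a$. The chain rule and telescoping give
$$h(\mathcal P_i\mid\overline{\mathcal P}_l\cup\mathcal Z)=\sum_{a\le i}\ \sum_{a\le b\le l}\omega_{ab}.\tag{13}$$

Fix $l$ and take $g=h(\cdot\mid\overline{\mathcal P}_l\cup\mathcal Z)$. By (13),
$$g(\mathcal E)=\sum_{a\le b\le l}\omega_{ab},\qquad\lambda(\overline{\mathcal P}_i)=g(\mathcal P_i)-g(\mathcal P_i\mid\overline{\mathcal P}_i)=\sum_{a\le i<b\le l}\omega_{ab}.$$
The last integral in (12) equals $\sum_{i<p}(\rho_{i+1}-\rho_i)\lambda(\overline{\mathcal P}_i)$.

Let $F_l(\mathcal Z)=h(\mathcal E\mid\overline{\mathcal P}_l\cup\mathcal Z)$. Adding a move $\mathcal M$ to $\mathcal Z$ decreases $F_l$ by at least $g(\mathcal M\cap\mathcal E)$. So (12) yields
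$$\nabla F_l(\mathcal Z)\ge\sum_{a\le b\le l}(\kappa+\rho_b-\rho_a)\,\omega_{ab}.$$
Since $\Psi_k=\mathbb E F_J/\kappa$, we conclude that
$$\nabla\Psi_k(\mathcal Z)\ge\sum_{a\le b}\Big(1-\frac{\rho_a}{\kappa+\rho_b}\Big)\omega_{ab}\ge\sum_{a\le b}\frac\kappa{\kappa+\rho_a}\,\omega_{ab}=\mathbb E\,h(\mathcal P_J\mid\mathcal Z).$$
The last equality is (13) with $l=p$. ∎

### D. Completing the Proof

Define
$$\Phi(\mathcal Z)=h(\Omega\mid\mathcal Z),\qquad\Psi(\mathcal Z)=\sum_k\Psi_k(\mathcal Z)+\sum_e\frac{\gamma_e}\kappa\,h(e\mid\mathcal Z).$$
Then
$$\nabla\Phi(\mathcal Z)=\sum_k\mathbb E\,h(\mathcal M_k\mid\mathcal Z)+\sum_e\gamma_e\,h(e\mid\mathcal Z).$$
By (P1), applying $\nabla$ to $h(e\mid\cdot)$ gives at least $\kappa\,h(e\mid\mathcal Z)$. Together with Lemma 4, this shows that $\nabla(\Phi-\Psi)\le0$.

If $\mathcal Z\ne\Omega$, some move of positive weight is not contained in $\mathcal Z$. So $(\Phi-\Psi)(\mathcal Z)$ is at most a weighted average of the values of $\Phi-\Psi$ on strictly larger sets. Since $\Phi(\Omega)=\Psi(\Omega)=0$, downward induction gives $\Phi\le\Psi$. In particular, by (8),
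$$\mu-\ell\le\Psi(\emptyset).\tag{14}$$

By (9) and $\mathcal U_k\subseteq\mathcal M_k$,
$$h(\mathcal E_k\mid\mathcal E_k\setminus\mathcal M_k)=h(\mathcal C_k\mid\mathcal C_k\setminus\mathcal M_k)\le\frac{|\mathcal C_k\cap\mathcal M_k|}{NQT}.\tag{15}$$
Each bit therefore contributes at most $(\sum_i\eta_{c_i}+\gamma_e)/(\kappa NQT)$ to $\Psi(\emptyset)$. Writing $f_t=f(t/s)=s/\kappa$, we obtain
$$\Psi(\emptyset)\le\mu\,\frac{\kappa-s}\kappa=\mu(1-f_t).$$
By (14), $\ell\ge\mu f_t$. For $t=r-1$ this proves (3).

Now let $t=r$. With probability $\kappa/(\kappa+s)$ we have $\xi\ge s$, and then $\mathcal M_k=\mathcal E_k$. Since $X_k$ is a function of $(\mathcal C_k,\mathcal B)$, on this event (15) improves to
$$h(\mathcal C_k)\le\frac{H(\mathcal C_k\mid X_k,\mathcal B)}{NQT}=\frac{|\mathcal C_k|-H(X_k\mid\mathcal B)}{NQT}.\tag{16}$$
As $\sum_kH(X_k\mid\mathcal B)\ge H(X\mid\mathcal B)$, it follows that $\Psi(\emptyset)\le\mu(1-f_r)-\ell/(\kappa+s)$. Hence
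$$\ell\ge\mu f_r+\frac\ell{\kappa+s}\ge\mu\Big(f_r+\frac{f_r^2}{s(1+f_r)}\Big).$$
Both $\alpha$ and $r/s$ lie in $[\tau,\tau+1]$. Thus $f_r=f(\alpha)-\frac1{s(\tau+1)(\tau+2)}$ and $f_r\ge\frac1{\tau+2}$. Consequently
$$\ell\ge\mu\Big(f(\alpha)-\frac1{s(\tau+1)(\tau+2)}+\frac1{s(\tau+2)(\tau+3)}\Big)=\mu\big(f(\alpha)-\sigma\big),$$
which proves (4). ∎

## Appendix B. Proof of Theorem 3

Call $v_{q,n}$ good if $\operatorname{dist}(\mathcal A_q,\mathcal D_n)>1$. Define $\Omega,\mu,\ell,h,\mathcal U_k,\mathcal C_k,\mathcal E_k$ as in Appendix A. Then $\mu\ge1-rsd/K$ and $h(\Omega)=\mu-\ell$, and (9) still holds.

Take as moves the sets $\mathcal U_1,\dots,\mathcal U_K$, each of weight one. Fix a node $k$. The moves of the nodes within distance one of $k$ cover every bit of $\mathcal U_k$ exactly $s$ times, and miss $\mathcal C_k$. The other moves cover every bit of $\mathcal C_k$ exactly $s$ times, and miss $\mathcal U_k$.

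Put $\Psi_k(\mathcal Z)=h(\mathcal E_k\mid\mathcal Z)/(2s)$. Applying (11) to these two families, and then (9), gives
$$\nabla\Psi_k(\mathcal Z)\ge\frac{h(\mathcal U_k\mid\mathcal Z)+h(\mathcal C_k\mid\mathcal Z)}2\ge h(\mathcal U_k\mid\mathcal Z).$$
Hence $\nabla(\Phi-\sum_k\Psi_k)\le0$. The induction that gave (14) now gives
$$\mu-\ell\le\frac1{2s}\sum_kh(\mathcal C_k).$$
For a single-sender shuffle, with $t=r-1$, the sum is at most $(r-1)\mu$. For an arbitrary shuffle, with $t=r$, it is at most $r\mu-\ell$ by (16). Solving for $\ell$ gives the two bounds. ∎

## Appendix C. Proof of Theorem 4

Put $L_0=\frac sr\big(1-(1-1/s)^r\big)$ and $\varepsilon=r^2sd/K$.

### A. Achievability

We may assume that there is one file for each $r$-subset of $[K]$. Split $v_{q,n}$ into $r\Delta^{r-1}$ equal packets. A packet is indexed by a sender $u\in\mathcal D_n$ and, for each $k\in\mathcal D_n\setminus\{u\}$, a function $q_k$ with $k\in\mathcal A_{q_k}$. Call the packet *regular* if the $r+1$ sets $\{u\}$, $\mathcal A_q$ and $\mathcal A_{q_k}$ are pairwise disjoint.

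If the $r$ holders were drawn independently, any two of these sets would meet with probability at most $s^2/K$. Conditioning on distinct holders only increases the probability of being regular. So the irregular packets form a fraction of at most $\binom{r+1}2s^2/K\le\varepsilon$. We send them uncoded.

Group the regular packets by $u$ and by the set $\mathcal I$ of their $r$ functions $q,q_k$. Each group has $rs^{r-1}$ packets. Within a group we use the leader construction of [8], [9].

For $\mathbf k=(k_i)_{i\in\mathcal I}\in\prod_{i\in\mathcal I}\mathcal A_i$ and $p\in\mathcal I$, let $b_p(\mathbf k)$ be the packet of the group with function $p$ and holders $\{u\}\cup\{k_i:i\ne p\}$. It does not depend on $k_p$. Node $k_p$ can decode it from
$$Y(\mathbf k)=\bigoplus_{p\in\mathcal I}b_p(\mathbf k).$$
Fix one vector $\mathbf k^*$. Node $u$ sends $Y(\mathbf k)$ only if $\mathbf k$ agrees with $\mathbf k^*$ in some coordinate. For any other $\mathbf k$, the XOR of $Y$ over $\prod_i\{k_i,k_i^*\}$ is zero, because each packet in it occurs twice. All terms of this XOR except $Y(\mathbf k)$ are sent, so $Y(\mathbf k)$ is determined.

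Each group uses $s^r-(s-1)^r$ messages. Therefore $L\le L_0+\varepsilon$.

### B. Converse

Now let $\Omega$ be the set of all IVs, and let $h(\mathcal X)=H(\mathcal X\mid X)/(NQT)$. Let $\mathcal U_k$ and $\mathcal C_k$ be the sets of IVs with $k\in\mathcal A_q$ and with $k\in\mathcal D_n$, respectively. Then $h(\mathcal U_k\mid\mathcal C_k)=0$.

Call $v_{q,n}$ *exceptional* if two nodes of $\mathcal D_n$ are adjacent or $\operatorname{dist}(\mathcal A_q,\mathcal D_n)\le1$. Under the symmetric placement, the fraction of exceptional IVs is at most $\binom r2d/K+rsd/K\le\varepsilon$.

For $y\in[0,1]$ put $z=1-(1-y^s)/s$. Then $y\le z\le1$ and $z'=y^{s-1}$. Independently of the others, each node $k$ reveals

- nothing, with probability $y$;
- $\mathcal U_k$, with probability $z-y$;
- $\mathcal U_k\cup\mathcal C_k$, with probability $1-z$.

Let $\mathcal Z$ be the set of all revealed IVs. Let $\mathcal Z_k$ be the set revealed by the nodes other than $k$, and $\mathcal F_k$ the set revealed by the nodes at distance greater than one from $k$. Put $\Phi(y)=\mathbb E\,h(\Omega\mid\mathcal Z)$, so that $\Phi(0)=0$ and $\Phi(1)\ge1-L$. Differentiating the probabilities of one node at a time gives
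$$\Phi'(y)=\sum_k\mathbb E\big[h(\mathcal U_k\mid\mathcal Z_k)+z'\,h(\mathcal C_k\mid\mathcal U_k\cup\mathcal Z_k)\big].$$

Each IV in $\mathcal U_k$ is revealed by a neighbor of $k$ with probability at least $1-y^{s-1}$, independently of $\mathcal F_k$. Order $\mathcal U_k$ arbitrarily. The chain rule gives
$$\mathbb E\,h(\mathcal U_k\mid\mathcal Z_k)\le y^{s-1}\sum_{e\in\mathcal U_k}\mathbb E\,h\big(e\mid\mathcal F_k\cup\{e'\in\mathcal U_k:e'<e\}\big)=z'\,\mathbb E\,h(\mathcal U_k\mid\mathcal F_k).$$
Since $\mathcal F_k\subseteq\mathcal Z_k$, $h(\mathcal U_k\mid\mathcal C_k)=0$, and $X_k$ is a function of $\mathcal C_k$, we obtain
$$\Phi'(y)\le z'\sum_k\mathbb E\,h(\mathcal C_k\mid\mathcal F_k)\le z'\sum_k\frac{T\,\mathbb E|\mathcal C_k\setminus\mathcal F_k|-\mathbb EH(X_k\mid\mathcal F_k)}{NQT}.\tag{17}$$

A nonexceptional IV in $\mathcal C_k$ lies outside $\mathcal F_k$ with probability $y^sz^{r-1}$. Thus
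$$\frac1{NQ}\sum_k\mathbb E|\mathcal C_k\setminus\mathcal F_k|\le r(y^sz^{r-1}+\varepsilon).\tag{18}$$
Next, $H(X_k\mid\mathcal Z)$ vanishes when $k$ reveals $\mathcal C_k$, and is otherwise at most $H(X_k\mid\mathcal F_k)$. Every IV lies outside $\mathcal Z$ with probability at least $y^sz^r$. Hence
$$z\sum_k\mathbb EH(X_k\mid\mathcal F_k)\ge\mathbb EH(X\mid\mathcal Z)\ge NQT\big(y^sz^r-\Phi(y)\big).\tag{19}$$

Substituting (18) and (19) into (17) gives $\Phi'\le z'\big[(r-1)y^sz^{r-1}+r\varepsilon+\Phi/z\big]$. Equivalently,
$$\Big(\frac\Phi z\Big)'\le y^s\,(z^{r-1})'+r\varepsilon\,\frac{z'}z.$$
Integrate over $[0,1]$, using integration by parts and $(y^s)'=sz'$. This yields
$$1-L\le\Phi(1)\le1-s\int_{1-1/s}^1z^{r-1}\,dz+r\varepsilon\ln\frac s{s-1}\le1-L_0+r\varepsilon.$$
Thus $L\ge L_0-r\varepsilon$, which completes the proof. ∎
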